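\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem*{main}{Main Theorem}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\emodels}{\models_\epsilon}
\newcommand{\apart}{\mathrel{\#}}
\newcommand{\sat}{^{\mathrm{sat}}}
\newcommand{\val}{^{\mathrm{val}}}

\title{Validity and Satisfiability in Probability Logic\\
over Finite Models: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

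\begin{abstract}
In the $\epsilon$-logic of Terwijn and Kuyper, models carry a probability
measure, $\exists$ is classical, and $\forall x$ means ``for a set of $x$ of
measure at least $1-\epsilon$.'' Yang proved that, over finite models,
satisfiability is $\Sigma^0_1$-complete for rational $\epsilon\in(0,1)$ and
decidable for $\epsilon=0$, while validity is $\Pi^0_1$-complete in both cases.

We give a short proof. Both lower bounds follow from the classical theorem of
Trakhtenbrot by rewriting one quantifier at a time, and one averaging identity
justifies both rewritings. The original proof requires infinitely many unary
predicates. Ours requires finitely many, and for satisfiability a single binary
predicate is enough.
\end{abstract}

\section{Introduction}

Random samples can support a universal statement only up to some error.
Terwijn \cite{Terwijn} built this error into first order logic by letting
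$\forall$ overlook a set of measure $\epsilon$, while $\exists$ still asks for a
single witness. The resulting $\epsilon$-logic is related to Keisler's
probability quantifiers \cite{Keisler} and Valiant's robust logics
\cite{Valiant}. Following Yang \cite{Yang}, we call it \emph{$\epsilon$E-logic}.
Kuyper and Terwijn \cite{KT} developed its model theory. For rational
$\epsilon\in(0,1)$, Kuyper showed that its satisfiability problem is
$\Sigma^1_1$-complete \cite{KSat} and that validity over all probability models
is $\Pi^1_1$-hard \cite{KVal}.

Yang \cite{Yang} classified the same problems over finite models. We reprove his
classification in the following form. A pair $\langle j,k\rangle$ means that the
result holds for every language with at least $j$ unary and $k$ binary
predicates, with or without equality.

\begin{main}
Let $\epsilon\in[0,1)$ be rational with denominator $n$, and let
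$\ell=\lceil\log_2 n\rceil$. The finite problems have the following complexities.
\begin{center}\upshape
\begin{tabular}{c|cc}
\hline\hline
 & $\epsilon\in(0,1)\cap\Q$ & $\epsilon=0$\\
\hline
finite $\epsilon$E-satisfiability
 & $\Sigma^0_1$-complete $\langle\ell,2\rangle$ (\ref{cor:sat})
 & decidable $\langle0,0\rangle$ (\ref{thm:zero})\\
finite $\epsilon$E-validity
 & $\Pi^0_1$-complete $\langle\ell,1\rangle$ (\ref{cor:val})
 & $\Pi^0_1$-complete $\langle0,1\rangle$ (\ref{cor:val})\\
\hline\hline
\end{tabular}
\end{center}
\end{main}

In \cite{Yang} the left column requires $\langle\omega,3\rangle$ and
$\langle\omega,1\rangle$, and it is left open whether finitely many unary
predicates suffice.

The hardest entry is satisfiability for $\epsilon>0$. The obstacle is that
$\exists$ may choose a witness of measure zero, which the universal axioms do not
constrain. Yang deals with this inside an encoding of a Turing machine. He uses
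four error parameters to force geometrically decreasing weights along the time
axis, and then merges the parameters by the inter-reduction theorem of Kuyper and
Terwijn. His treatment of validity uses Trakhtenbrot's theorem and a second
inter-reduction theorem, due to Kuyper. His upper bounds perturb the measure to a
rational one.

We remove the obstacle at each existential quantifier separately. Take a set of
measure exactly $1-\epsilon$, delete a point of positive weight, add the
witnesses, and demand that the measure still be at least $1-\epsilon$. Some
witness must then have positive weight. This lets us interpret any classical
sentence on the points of positive weight, so Trakhtenbrot's theorem applies
directly. We need no machine encoding, inter-reduction theorem or perturbation.

Several ingredients are borrowed. Taking $n$ copies of a model and selecting some
of them by unary predicates comes from the inter-reductions of \cite{KT,KVal}.
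In particular, our reduction for validity is essentially Kuyper's, specialized to
start from $\epsilon=0$. Measures are compared by padding in \cite{Yang}, which
builds on \cite{KSat}. The exchange of one point for a set of witnesses appears
in Bednarczyk, Or{\l}owska, Pacanowska and Tan \cite[Sec.~3.1]{BOPT}, who use it
to express functionality with an ``exactly 50\%'' quantifier. Their setting has
the uniform measure, equality and both classical quantifiers. The point mass
argument for $\epsilon=0$, and the use of linear inequalities to find a measure on
a fixed model, follow \cite{Yang}. Our contribution is the translation in
definition (\ref{def:sat}) and the direct reduction that it gives.

Section \ref{sec:logic} recalls the logic. Section \ref{ssec:zero} treats
$0$E-satisfiability, and section \ref{ssec:windows} sets up the averaging
identity. Sections \ref{ssec:sat} and \ref{ssec:val} finish the Main Theorem.
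Yang's results on countable models are obtained along the way. Section
\ref{ssec:small} adds two corollaries on small languages.

\subsection{Notation and Prerequisites}

Languages are countable and effectively presented, models are nonempty, and
``countable'' includes ``finite.'' The universe of $\M$ is $M$, and $\models$ is
classical truth. Hardness refers to computable many-one reductions. Symbols that
do not occur in the sentence at hand may be interpreted arbitrarily, so we ignore
them.

An \emph{$R$-formula} is a formula without equality whose only nonlogical symbol
is the binary predicate $R$. The Main Theorem uses two classical results.

\begin{thm}[Trakhtenbrot \cite{Trakh}; for this form see \cite{BGG,KL}]
\label{thm:trakh}
The set of $R$-sentences that have a finite classical model is
$\Sigma^0_1$-complete. Equivalently, the set of $R$-sentences true in all finite
classical models is $\Pi^0_1$-complete.
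\end{thm}

\begin{prop}[Fourier--Motzkin elimination; also a special case of \cite{Tarski}]
\label{prop:linear}
It is decidable whether a Boolean combination of linear inequalities with
rational coefficients has a real solution.
\end{prop}

\section{Probability Logic}\label{sec:logic}

\subsection{E-logic}

In $\epsilon$E-logic, the connectives $\to$ and $\leftrightarrow$ are expanded,
and negations are moved to the atoms, by the classical rules. We may therefore
assume that every formula is built from literals by $\land$, $\lor$, $\exists$
and $\forall$. Throughout, $\epsilon\in[0,1)$ is rational and
\[ \theta:=1-\epsilon. \]

\begin{defn}
Let $\M$ be a classical model and $\D$ a probability measure on $M$. The relation
of \textbf{$\epsilon$E-truth}, written $\emodels$, has the classical clauses for
literals, $\land$, $\lor$ and $\exists$, together with
\[
(\M,\D)\emodels\forall x\,\psi(x,\vec a)
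\iff
\D\{b\in M:(\M,\D)\emodels\psi(b,\vec a)\}\ge\theta .
\]
The pair $(\M,\D)$ is an \textbf{$\epsilon$-model} if all sets of this form, and
the relations and functions of $\M$, are measurable.
\end{defn}

\subsection{Finite and Countable Models}

\begin{defn}
A sentence is \textbf{finitely $\epsilon$E-satisfiable} if it is $\epsilon$E-true
in some finite $\epsilon$-model, and \textbf{finitely $\epsilon$E-valid} if it is
$\epsilon$E-true in all of them. The countable notions are defined likewise.
\end{defn}

When $M$ is countable, we may assume that $\D$ is given by weights $\D(a)\ge0$ on
the points. Indeed, the intersection of all measurable sets containing a given
point is measurable, since countably many of them already yield it. These
intersections partition $M$, and every measurable set is a union of parts.
Putting the mass of each part on one of its points extends $\D$ to all subsets,
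and so does not change $\epsilon$E-truth. Conversely, any nonnegative weights with
sum $1$ give an $\epsilon$-model. Points of weight zero are allowed, and are
called \emph{null}.

\section{Validities and Satisfiabilities}

\subsection{Finite and Countable 0E-Satisfiability}\label{ssec:zero}

\begin{thm}\label{thm:zero}
In any language, finite and countable $0$E-satisfiability coincide and are
decidable.
\end{thm}

\begin{proof}
Let $\phi$ be a sentence and $y$ a new variable. Form $\phi^\circ(y)$ by deleting
each universal quantifier and replacing the variable it binds by $y$. In a
countable $0$-model, $\forall$ means ``for every point of positive weight.'' So,
by induction, $(\M,\D)\models_0\phi$ and $\D(a)>0$ imply
$\M\models\phi^\circ(a)$. Conversely, if $\M\models\phi^\circ(a)$, then
$(\M,\D)\models_0\phi$ for the point mass $\D$ at $a$. Thus $\phi$ is finitely
(countably) $0$E-satisfiable iff $\exists y\,\phi^\circ$ has a finite (countable)
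classical model.

Write $\exists y\,\phi^\circ$ as $\exists\vec z\,\chi$ with $\chi$
quantifier-free. Let $T$ consist of the variables $\vec z$ and all terms of
$\chi$, including subterms. Given a model and witnesses for $\vec z$, keep only
the values of the terms in $T$. Restrict the relations to this set, and redirect
any constant or function value outside it to an arbitrary point inside. The terms
in $T$ keep their values, so $\chi$ stays true. Hence if there is a model, there
is one with at most $|T|$ points, and we can search for it.
\end{proof}

\subsection{Windows and Balanced Models}\label{ssec:windows}

Write $\theta=m/n$ in lowest terms, so that $1\le m\le n$, and take
$\ell=\lceil\log_2n\rceil$ unary predicates $P_1,\dots,P_\ell$. Fix a map from
$\{0,1\}^\ell$ onto $\Z_n$.

\begin{defn}
The \textbf{color} of a point $a$ is the image under this map of the truth values
of $P_1(a),\dots,P_\ell(a)$. For $i\in\Z_n$, let $W_i(x)$ be a quantifier-free
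formula saying that the color of $x$ is one of $i+1,\dots,i+m$. The set that it
defines is the \textbf{window} $W_i$.
\end{defn}

For $\epsilon=0$ there is one window, the whole universe, and its formula is
simply omitted. In every case, each point lies in exactly $m$ of the $n$ windows.
So in every countable $\epsilon$-model $(\M,\D)$,
\begin{equation}\label{eq:avg}
\frac1n\sum_{i\in\Z_n}\D(W_i\cap X)=\theta\,\D(X)
\qquad\text{for all }X\subseteq M. \tag{$\star$}
\end{equation}

\begin{defn}
A countable $\epsilon$-model is \textbf{balanced} if
\begin{enumerate}
\item[(B1)] all weights are positive, and they are all equal if the model is
finite;
\item[(B2)] every window has measure exactly $\theta$;
\item[(B3)] every nonempty set classically defined by an $R$-formula with
parameters contains points of all colors.
\end{enumerate}
\end{defn}

\begin{lma}\label{lma:balanced}
An $R$-sentence that has a finite (countable) classical model is classically true
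in a finite (countable) balanced model.
\end{lma}

\begin{proof}
Let $\A$ be the given model. Choose positive weights $p(a)$ on $A$ with sum $1$,
all equal if $A$ is finite. Define $\B$ on $A\times\Z_n$ by letting
$R((a,j),(b,k))$ hold iff $R(a,b)$ does. Give $(a,j)$ color $j$ and weight
$p(a)/n$. Then (B1) and (B2) hold. Since $R$-formulas have no equality, induction
shows that one holds of a tuple in $\B$ iff it holds of the tuple's projection in
$\A$. So $\B$ satisfies the sentence, and each set in (B3) is a union of fibers
$\{a\}\times\Z_n$.
\end{proof}

\subsection{Finite $\epsilon$E-Satisfiability}\label{ssec:sat}

Let $\epsilon>0$, so that $m<n$. Take a second binary predicate $S$ and put
\[ x\apart u\ :=\ S(u,x)\land\neg S(u,u). \]
This stands in for $x\ne u$. The formula $u\apart u$ is false in every model, and
$\apart$ is inequality whenever $S$ is.

\begin{defn}\label{def:sat}
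The translation $\phi\mapsto\phi\sat$ of $R$-formulas fixes literals, commutes
with $\land$ and $\lor$, and satisfies
\begin{align*}
(\forall x\,\psi)\sat&:=\bigwedge_{i\in\Z_n}\forall x\,[W_i(x)\land\psi\sat],\\
(\exists x\,\psi)\sat&:=\forall u\bigwedge_{i\in\Z_n}\forall x\,
   [(W_i(x)\land x\apart u)\lor\psi\sat],
\end{align*}
where $u$ is a new variable.
\end{defn}

\begin{exmp}
For $\epsilon=\frac12$ the windows are $P_1$ and its complement. The first clause
makes $\psi\sat$ true on two disjoint sets of measure at least $\frac12$, hence at
every point of positive weight. In the second clause, deleting a point $u$ of
positive weight leaves one of the windows with measure below $\frac12$. The points
satisfying $\psi\sat$ must make up the deficit.
\end{exmp}

\begin{thm}\label{thm:sat}
Let $\epsilon\in(0,1)$ be rational. An $R$-sentence $\phi$ has a finite classical
model iff $\phi\sat$ is finitely $\epsilon$E-satisfiable.
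\end{thm}

\begin{proof}
Each direction is an induction on $R$-formulas $\chi$, in which the cases of
literals, $\land$ and $\lor$ are immediate.

\medskip\noindent
($\Longrightarrow$) By lemma (\ref{lma:balanced}), take a finite balanced
$(\B,\D)$ with $\B\models\phi$, and interpret $S$ as inequality. We show that, for
all tuples $\vec a$ from $B$,
\[ \B\models\chi(\vec a)\implies(\B,\D)\emodels\chi\sat(\vec a). \]

Let $\chi=\forall x\,\psi$. By induction $\psi\sat(b,\vec a)$ is $\epsilon$E-true
for every $b$. So the $i$th bracket holds on $W_i$, which has measure $\theta$ by
(B2).

Let $\chi=\exists x\,\psi$, and fix any $u\in B$ and $i\in\Z_n$. Since $m<n$,
property (B3) gives a witness $b\notin W_i$ with $\B\models\psi(b,\vec a)$. By
induction the $i$th bracket holds on $(W_i\setminus\{u\})\cup\{b\}$. By (B1) and
(B2), this set has measure at least $\theta-\D(u)+\D(b)=\theta$.

\medskip\noindent
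($\Longleftarrow$) Let $(\M,\D)\emodels\phi\sat$ with $M$ finite. Let $\M_+$ be
the submodel on the points of positive weight, which is nonempty. It suffices to
show that, for all tuples $\vec a$ from $M_+$,
\[ (\M,\D)\emodels\chi\sat(\vec a)\implies\M_+\models\chi(\vec a). \]
For both quantifier cases put
\[ X:=\{b\in M:(\M,\D)\emodels\psi\sat(b,\vec a)\}. \]
By induction, $\M_+\models\psi(b,\vec a)$ for every $b\in X\cap M_+$.

Let $\chi=\forall x\,\psi$. Then $\D(W_i\cap X)\ge\theta$ for all $i$. By
\eqref{eq:avg} we get $\D(X)=1$, so $X$ contains $M_+$.

Let $\chi=\exists x\,\psi$. The conjunction over $i$ holds for a set of $u$ of
measure at least $\theta>0$, and hence for some $u$ with $\D(u)>0$. Since
$u\apart u$ is false,
\[ \theta\le\D(W_i\setminus\{u\})+\D(X)\qquad\text{for all }i. \]
Average over $i$ and apply \eqref{eq:avg} to the set $M\setminus\{u\}$. This gives
$\theta\le\theta(1-\D(u))+\D(X)$. Hence $\D(X)\ge\theta\,\D(u)>0$, so $X$ meets
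$M_+$.
\end{proof}

We turn to the upper bounds, which hold for all rational $\epsilon\in[0,1)$ and
all languages.

\begin{lma}\label{lma:fixed}
Given a sentence $\phi$ and a finite classical model $\M$ for the symbols of
$\phi$, one can decide whether $(\M,\D)\emodels\phi$ for some $\D$, and whether
$(\M,\D)\emodels\phi$ for all $\D$.
\end{lma}

\begin{proof}
Treat the weights as real unknowns $w_a$, subject to $w_a\ge0$ and $\sum_aw_a=1$.
To each sentence $\chi$ with parameters from $M$ we assign a Boolean combination
$C(\chi)$ of rational linear inequalities that holds exactly when $\chi$ is
$\epsilon$E-true. A literal is assigned its truth value, $C$ commutes with $\land$
and $\lor$, and
\[
C(\exists x\,\psi):=\bigvee_{a\in M}C(\psi(a)),\qquad
C(\forall x\,\psi):=\bigvee_{X\subseteq M}
\Bigl[\Bigl(\sum_{a\in X}w_a\ge\theta\Bigr)\land\bigwedge_{a\in X}C(\psi(a))\Bigr].
\]
Now apply proposition (\ref{prop:linear}) to $C(\phi)$ and to its negation, each
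conjoined with the constraints on the weights.
\end{proof}

Running through all finite classical models, we obtain the following.

\begin{cor}\label{cor:upper}
In any language, finite $\epsilon$E-satisfiability is $\Sigma^0_1$ and finite
$\epsilon$E-validity is $\Pi^0_1$.
\end{cor}

The map $\phi\mapsto\phi\sat$ is computable, so theorems (\ref{thm:trakh}) and
(\ref{thm:sat}) supply the matching lower bound.

\begin{cor}\label{cor:sat}
For rational $\epsilon\in(0,1)$, finite $\epsilon$E-satisfiability is
$\Sigma^0_1$-complete in any language with at least $\ell$ unary and two binary
predicates.
\end{cor}

\subsection{Finite and Countable $\epsilon$E-Validity}\label{ssec:val}

Here $\epsilon=0$ is allowed again. For validity we leave $\exists$ alone and take
a disjunction over the windows.

\begin{defn}
The translation $\phi\mapsto\phi\val$ of $R$-formulas fixes literals, commutes
with $\land$, $\lor$ and $\exists$, and satisfies
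\[ (\forall x\,\psi)\val:=\bigvee_{i\in\Z_n}\forall x\,[W_i(x)\land\psi\val]. \]
\end{defn}

\begin{thm}\label{thm:val}
An $R$-sentence $\phi$ is true in all finite (countable) classical models iff
$\phi\val$ is finitely (countably) $\epsilon$E-valid.
\end{thm}

\begin{proof}
Each direction is an induction on $R$-formulas $\chi$, in which only the case
$\chi=\forall x\,\psi$ needs an argument.

\medskip\noindent
($\Longrightarrow$) We show that $\M\models\chi(\vec a)$ implies
$(\M,\D)\emodels\chi\val(\vec a)$ in every countable $\epsilon$-model. If
$\M\models\forall x\,\psi(x,\vec a)$, then by induction $\psi\val(b,\vec a)$ is
$\epsilon$E-true for every $b$. By \eqref{eq:avg} with $X=M$, some window has
measure at least $\theta$, and the corresponding disjunct holds.

\medskip\noindent
($\Longleftarrow$) By lemma (\ref{lma:balanced}) applied to $\neg\phi$, it
suffices to show that $(\B,\D)\emodels\chi\val(\vec a)$ implies
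$\B\models\chi(\vec a)$ in every balanced model. Suppose that the $i$th disjunct
of $(\forall x\,\psi)\val$ holds at $\vec a$. By (B1) and (B2), no proper subset
of $W_i$ has measure $\theta$, so $\psi\val(b,\vec a)$ is $\epsilon$E-true for all
$b\in W_i$. By induction, the set $\{b:\B\models\neg\psi(b,\vec a)\}$ is disjoint
from $W_i$. It therefore misses a color, and by (B3) it is empty.
\end{proof}

Together with theorem (\ref{thm:trakh}) and corollary (\ref{cor:upper}), this
gives the last row of the Main Theorem.

\begin{cor}\label{cor:val}
For rational $\epsilon\in[0,1)$, finite $\epsilon$E-validity is
$\Pi^0_1$-complete in any language with at least $\ell$ unary predicates and one
binary predicate. Here $\ell=0$ when $\epsilon=0$.
\end{cor}

The $R$-sentences true in all countable classical models are the classically valid
ones, and these form a $\Sigma^0_1$-complete set \cite{BGG}. So theorem
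(\ref{thm:val}) also shows that countable $\epsilon$E-validity is
$\Sigma^0_1$-hard in the same languages.

For $\epsilon=0$ more is true, as observed in \cite{Yang}: in any language, finite
(countable) $0$E-validity equals classical validity over finite (countable)
models. This is because classical truth implies $0$E-truth, and the two agree when
all weights are positive. In particular, countable $0$E-validity is
$\Sigma^0_1$-complete once the language has a binary predicate.

\subsection{Smaller Languages}\label{ssec:small}

The Main Theorem is now proved. For satisfiability, null points can take over the
work of the auxiliary predicates.

\begin{cor}
For rational $\epsilon\in(0,1)$, finite $\epsilon$E-satisfiability of
$R$-sentences is $\Sigma^0_1$-complete.
\end{cor}

\begin{proof}
Take new variables $c_1,\dots,c_\ell,v$. In $\phi\sat$, replace $P_j(x)$ by
$R(c_j,x)$, and replace $x\apart u$ by
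\[ \delta(u,x):=\exists v\,[R(v,x)\land\neg R(v,u)]. \]
Prefix $\exists c_1\cdots\exists c_\ell$ and call the result $\phi'$. We claim
that $\phi'$ is finitely $\epsilon$E-satisfiable iff $\phi$ has a finite classical
model.

Given a finite $\epsilon$-model of $\phi'$ and witnesses $c_j$, interpret $P_j$ by
$R(c_j,\cdot)$ and $S$ by $\delta$. As $\delta$ is irreflexive, $x\apart u$ agrees
with $\delta(u,x)$. So $\phi\sat$ is $\epsilon$E-true, and theorem
(\ref{thm:sat}) applies.

Conversely, take the $\epsilon$-model $(\B,\D)$ of $\phi\sat$ from the first half
of the proof of that theorem. For each $X\subseteq B$, add a null point $v_X$ and
put the pairs $(v_X,b)$ with $b\in X$ into $R$. Let $c_j$ be the point added for
the set $P_j$. On $B$, the replacement formulas agree with the formulas they
replace. All quantifiers of $\phi\sat$ are universal, so they ignore the new null
points. Hence $\phi'$ is $\epsilon$E-true.
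\end{proof}

Lemma (\ref{lma:fixed}) also recovers Yang's theorem on monadic languages, by his
argument of merging indistinguishable points.

\begin{cor}
If the language consists of $s$ unary predicates and has no equality, then
$\epsilon$E-satisfiability and $\epsilon$E-validity are decidable, whether taken
over finite, countable or arbitrary $\epsilon$-models.
\end{cor}

\begin{proof}
Merge the points that satisfy the same predicates, giving each class its measure
as weight. By induction on formulas, this leaves $\epsilon$E-truth unchanged. So
it suffices to apply lemma (\ref{lma:fixed}) to the finitely many classical models
with at most $2^s$ points.
\end{proof}

\section{Future Work}

\subsection{The Countable Case}

The second half of the proof of theorem (\ref{thm:sat}) works verbatim for
countable $M$. Hence, for rational $\epsilon\in(0,1)$, the set of $\phi$ for which
$\phi\sat$ is countably $\epsilon$E-satisfiable contains every $R$-sentence with a
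finite classical model, and no $R$-sentence without a classical model. The
inseparability form of Trakhtenbrot's theorem \cite{BGG} says that no such set is
decidable. So countable $\epsilon$E-satisfiability, listed as unknown in
\cite{Yang}, is undecidable. We have not determined its exact complexity.

\subsection{Unary Predicates and Irrational $\epsilon$}

Our reduction for validity still uses $\ell$ unary predicates, and it would be
good to have an equally short one that uses none. Also, the windows are built from
the fraction $1-\epsilon=m/n$, so the method says nothing about irrational
$\epsilon$.

\end{document}
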